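# Sharp Bounds on the Order of Serial and Parallel Derivative Free Algorithms at Nondegenerate Least Squares Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two derivative free algorithms for nonlinear least squares. If the residuals have Lipschitz second derivatives and the Hessian at the minimum is positive definite, they converge locally with R-order greater than one, however large the residual. Let there be $N\ge2$ unknowns, put $n=N(N+1)/2$, and suppose that exact function values are obtained $p$ at a time, $1\le p\le n$. We prove that the best asymptotic factor by which $n$ evaluations can be guaranteed to multiply the number of correct digits is, within absolute constants,
$$\min\Big\{\frac{N}{\sqrt{\log N}},\ \frac{n/p}{\log(2n/p)}\Big\}.$$
The upper bound holds even for randomized algorithms with unlimited memory on analytic problems. For $p=1$, the classical reuse of a difference Hessian guarantees a factor of order $N/\log N$.

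## 1. Introduction

Brown and Dennis [6] studied a finite difference Levenberg-Marquardt algorithm (f.d.L.M.) which takes $N+1$ values of the residual vector $F$ in each iteration. Their main theorem gives local convergence to a stationary point $x^*$ of $\|F\|^2$, for bounded damping and small difference steps tending to zero. It requires the Jacobian $J$ to have a Lipschitz constant $K$ with
$$K\|F(x^*)\|<\lambda_{\min}\big(J(x^*)^TJ(x^*)\big).\tag{1}$$
They obtain an order greater than one only when $F(x^*)=0$.

Later work replaced full rank by error bounds, with quadratic rates for zero residuals [19, 20] and, in general, linear rates for small ones [1, 2]. Large residuals can be treated without derivatives by modelling the whole Hessian [12, 15, 18]. For general $N$, the best order per evaluation that we know from the literature comes from Shamanskii's device of using one difference matrix for several steps [3, 9, 16]. With it, $n$ evaluations multiply the number of correct digits by about $N/\log N$. Bounds valid for all algorithms were proved for scalar equations by Brent, Winograd and Wolfe [5] and, without memory, by Colbrook [8]. Recent lower bounds for exact function values, such as [11], concern global complexity rather than local order.

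In this paper we drop (1), at the price of one more derivative and a change of algorithm. We then determine the best possible factor, within absolute constants, when values are taken $p\le n$ at a time. At the cost per iteration of f.d.L.M., that is for $p=N+1$, it is $N/\log N$. For serial evaluation it is $N/\sqrt{\log N}$, and this persists for $p$ up to $N/\sqrt{\log N}$. We count evaluations only, and arithmetic is exact.

## 2. Description of the Methods

Let $F$ map an open subset of $\mathbb R^N$ into $\mathbb R^M$, and put $\phi=\|F\|^2$ and $n=N(N+1)/2$. We call the problem *regular* at $x^*$ if $F$ has Lipschitz second derivatives near $x^*$, $\nabla\phi(x^*)=0$, and $H=\nabla^2\phi(x^*)$ is positive definite. For such smooth $F$, condition (1) at a stationary point implies regularity, since $\frac12H\succeq J^TJ-K\|F\|I$ there.

A method has *width* $p$ if it evaluates $F$ at points $y_1,y_2,\dots$ in batches of $p$, the points of each batch being chosen from the values in earlier batches. This is certainly so if $y_t$ depends only on the first $t-p$ values. From the first $t$ values the method computes an approximation $x_t$. Its rules are arbitrary Borel maps and may involve a random seed. It has *order* at least $\rho$ if
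$$\liminf_{t\to\infty}\big(\log^+(1/\|x_t-x^*\|)\big)^{1/t}\ge\rho .$$

Our methods take a starting point $x_0$ and a parameter $\varepsilon>0$. A method *converges locally with order* $\rho$ if, for every sufficiently small $\varepsilon$, it has order at least $\rho$ (almost surely) for all $x_0$ in a neighborhood of $x^*$ which may depend on $\varepsilon$. Let $\rho(N,p)$ be the supremum of the orders with which one method of width $p$ converges locally on all regular problems in $N$ unknowns. We shall compare $\rho(N,p)^n$ with
$$\Gamma(N,p)=\min\Big\{\frac{N}{\sqrt{\log N}},\ \frac{n/p}{\log(2n/p)}\Big\}\ \ge 1 .$$

**Method I.** Put $q=n+N+1$, and let $\tau>1$ be the root of
$$\tau^n(\tau^{N+p}-1)=1.\tag{2}$$
Take vectors $d_t$, periodic in $t$ with period $n$, such that any $N$ consecutive ones are independent and $d_1d_1^T,\dots,d_nd_n^T$ span the space $\mathrm{Sym}$ of symmetric matrices. A generic choice will do, since each requirement says that a nonzero polynomial does not vanish. Put $x_t=x_0$ for $t<q$, and
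$$h_t=\varepsilon^{1+\tau^t},\qquad y_t=x_{t-p}+h_td_t .$$
For $t\ge q$, let $x_t$ be the stationary point of the quadratic which interpolates $\phi$ at $y_{t-q+1},\dots,y_t$.

This is quadratic interpolation [15, 18] with a prescribed geometry, in the manner of the sequential secant methods [13].

**Method II.** This method is for large $N$ and $p\le N$. It keeps an approximate Hessian whose rows have unequal accuracy, and it corrects most often the coordinates whose rows are least accurate. The corrections are delayed, as in chaotic relaxation [7]. Almost every value is used twice: first for a gradient component, and later for an entry of the next Hessian.

Let $m=\lceil N^{1/3}\rceil$. Add $m^3-N$ dummy unknowns, each of which is also a new residual and starts at zero. Split the unknowns into *groups* numbered $1,\dots,m$, each made of $m$ *blocks* of $m$ unknowns. Put
$$k=\Big\lceil \frac m{\sqrt{\log m}}\Big\rceil,\quad \kappa=\frac km,\quad \beta_a=\Big\lceil\frac{a^2}{k^2}\Big\rceil,\quad \omega=\sum_{a=1}^m\frac1{\beta_a},\quad S=\Big\lceil\frac{(1+10^5\kappa^2)m^4}{2\omega}\Big\rceil,$$
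$$Q=\Big\lfloor\frac{km^2}{64}\Big\rfloor,\quad L=1+\Big\lceil\frac p{km^2}\Big\rceil,\quad \gamma=L\beta_m,\quad R=\Big\lfloor\frac Q{2L}\Big\rfloor .$$
Note that $k\le\omega\le2k$.

A *visit* is a pair $(s,a)$ with $0\le s<S$ and $\beta_a\mid s$. A *tile* is an unordered pair of distinct blocks, and its *class* is the smaller of their group numbers. The visit $(s,a')$ is *admissible* for class $a$ if
$$a'<a,\qquad Q\beta_{m+1-a}\le s\le S-Q\beta_{m+1-a}.\tag{3}$$
By Lemma 2 below, the tiles of class at least 2 can be assigned to distinct admissible visits. Fix such an assignment.

A cycle starts from a point $x$, a symmetric matrix $B$ and a number $\delta>0$. Put $r_s=\delta^{\gamma+s}$, $h_s=\delta^\gamma r_s$ and $v_0=\dots=v_{L-1}=x$. Let $u_i$ be the unit vectors.

*Step 1.* For $s=0,\dots,S-1$, perform the following sweep. For each visit $(s,a)$ and each $i$ in group $a$, compute a number $D_{si}$. If the visit has no tile, this is $[\phi(v_s+h_su_i)-\phi(v_s)]/h_s$. If it has the tile $\{X,X'\}$, fix a bijection $i\leftrightarrow(j,j')$ between group $a$ and $X\times X'$, and put
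$$D_{si}=\frac{\phi(v_s+h_s(u_i+u_j+u_{j'}))-\phi(v_s+h_su_j)-\phi(v_s+h_su_{j'})+\phi(v_s)}{h_s}.$$
Define $v_{s+L}$ by $(Bv_{s+L})_i=(Bv_s)_i-D_{si}$ for the visited $i$, and $(Bv_{s+L})_i=(Bv_{s+L-1})_i$ for the others.

*Step 2.* Build a symmetric matrix $B^+$. Its entries within a block, and those in tiles of class 1, are second difference quotients of $\phi$ at $v_S$ with step $r_S$. The other tiles are filled in order of increasing class by
$$B^+_{jj'}=\frac{D_{si}-(B^+(v_s-v_S))_i}{h_s}-\tfrac12B^+_{ii}-B^+_{ij}-B^+_{ij'} .\tag{4}$$
Row $i$ is already known at this point, because $a'<a$ in (3).

*Step 3.* Replace $(x,B,\delta)$ by $(v_S,B^+,\delta^R)$, and reverse the numbering of the groups.

Initially $x=x_0$, $\delta=\varepsilon$, and $B$ is the second difference matrix at $x_0$ with step $\delta^{2\gamma}$. The current $x$ is the reported approximation. We insert $p$ idle evaluations before Step 1 and before Step 2. Each sweep has at least $km^2$ evaluations and $(L-1)km^2\ge p$, so the method has width $p$.

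## 3. Convergence Results

In Lemma 1 and Theorem 1 we take $x^*=0$, and $C$ denotes constants independent of $\varepsilon$ and $t$.

**Lemma 1.** In Method I let $\varepsilon$ be small, $t\ge q$, and $\|y_j-h_jd_j\|\le\sqrt\varepsilon\,h_j$ for $t-q<j\le t$. Let $Z(y)=c+b^Ty+y^TEy$, with $E\in\mathrm{Sym}$, satisfy $|Z(y_j)|\le\Lambda h_j^3$ for these $j$. Then
$$\|E\|\le C\Lambda h_{t-q+1},\qquad \|b\|\le C\Lambda h_{t-N}h_{t-q+1}.$$
In particular, quadratic interpolation at these points is uniquely solvable.

*Proof.* Put $e=\|E\|+\Lambda h_{t-q+1}$ and $\eta=\varepsilon^{\tau-1}$, so that $h_{j+1}\le\eta h_j$. The point $y_t$ gives $|c|\le C(h_t\|b\|+h_t^2e)$.

The vectors $y_j/h_j$ with $t-N\le j<t$ form a uniformly conditioned basis. These points therefore give $\|b\|\le C(\eta\|b\|+h_{t-N}e)$. Hence $\|b\|\le Ch_{t-N}e$ and $|c|\le Ch_{t-N}^2e$.

For the remaining $n$ points, the matrices $y_jy_j^T/h_j^2$ form a uniformly conditioned basis of $\mathrm{Sym}$. Thus $\|E\|\le C(\eta e+\Lambda h_{t-q+1})$, and so $e\le C\Lambda h_{t-q+1}$. The case $\Lambda=0$ gives the last assertion. ∎

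**Theorem 1.** For all $N,p\ge1$, Method I converges locally with order $\tau$ on every regular problem. The number $Y=\tau^n$ satisfies
$$\frac{n}{2(N+p)}\le Y\log Y\le\frac n{N+p}.\tag{5}$$

*Proof.* Let $\|x_0\|\le\sqrt\varepsilon\,h_{q+p}$. We show by induction that $\|x_t\|\le\sqrt\varepsilon\,h_{t+p}$, which is clear for $t<q$. For $t\ge q$, apply Lemma 1 to the interpolant minus the second order Taylor polynomial of $\phi$ at $0$. Then $x_t=-(H+2E)^{-1}b$. By (2), for small $\varepsilon$,
$$\|x_t\|\le Ch_{t-N}h_{t-N-n}=C\varepsilon h_{t+p}\le\sqrt\varepsilon\,h_{t+p}.$$
Finally, (2) reads $\log Y=\frac n{N+p}\log(1+1/Y)$, which gives (5). ∎

**Lemma 2.** For large $m$ we have $S\ge4Q\beta_m$, and the assignment required by Method II exists.

*Proof.* Given $a$, put $r=m-a$ and $y=r/m$. Since $S\ge m^4/(4k)$ and $\beta_{r+1}\le2(1+r^2/k^2)$,
$$2Q\beta_{r+1}/S\le\tfrac14(\kappa^2+y^2)\le\tfrac12 .\tag{6}$$
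The case $a=1$ is the first assertion.

The set of admissible visits grows with the class. We may therefore assign tiles greedily in order of increasing class, provided that for each $a\ge2$ the number $V_a$ of admissible visits is at least the number $T_a$ of tiles of class at most $a$. Now
$$T_a=\binom{m^2}2-\binom{rm}2\le\min\{\tfrac12m^4(1-y^2),\ am^3\},$$
$$V_a\ge(S-2Q\beta_{r+1})\,\omega_a-m,\qquad\text{where }\ \omega_a=\sum_{a'<a}1/\beta_{a'}.$$
If $2\le a<m/10$, then $V_a\ge\frac{m^4}{8k}\min(a-1,k)-m\ge am^3$ for large $m$, because $\kappa\to0$.

If $a\ge m/10$, then
$$1-\frac{\omega_a}\omega\le\frac{(r+1)k}{a^2}\le100\kappa(y+\kappa)\le\frac{y^2}4+10100\kappa^2 .$$
With (6) this gives $V_a\ge S\omega(1-\frac12y^2-10101\kappa^2)-m$. The bracket exceeds $1/4$ for large $m$. By the definition of $S$,
$$V_a\ge\tfrac12m^4(1-\tfrac12y^2+\kappa^2)-m\ge T_a.\qquad∎$$

**Theorem 2.** There are absolute constants $N_0$ and $c>0$ such that, for $N\ge N_0$ and $1\le p\le N$, Method II converges locally on every regular problem with an order $\rho$ satisfying $\rho^n\ge c\,\Gamma(N,p)$.

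*Proof.* We show that for small $\delta$ a cycle preserves the conditions
$$\|x-x^*\|\le\delta^{2\gamma},\qquad\|(B-H)u_i\|\le\delta^{L\beta_a}\quad(i\text{ in group }a).\tag{7}$$
They hold initially if $\varepsilon$ is small and $\|x_0-x^*\|\le\varepsilon^{2\gamma}$. A cycle has a fixed number of operations, so the constants in the following error estimates are independent of $\delta$.

We claim that $v_s-x^*=O(r_s)$. This is true for $s<L$. If it is true for $s$, Taylor's formula gives, for a visit with a tile,
$$D_{si}=(H(v_s-x^*))_i+h_s\big(\tfrac12H_{ii}+H_{ij}+H_{ij'}+H_{jj'}\big)+O(r_s^2).\tag{8}$$
Without a tile, only $\frac12H_{ii}$ remains in the bracket. In both cases, for $i$ in a visited group $a$,
$$(B(v_{s+L}-x^*))_i=((B-H)(v_s-x^*))_i+O(h_s)=O(r_{s+L\beta_a}).$$
This component is kept up to the index $s+L+\beta_a-1$, which is at most $s+L\beta_a$. Every group is visited at $s=0$, and $B^{-1}$ is bounded. The claim follows by induction.

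Let $e_i$ be the error in row $i$ of $B^+$. By (4) and (8),
$$B^+_{jj'}-H_{jj'}=O\big((r_s^2+r_S+r_se_i)/h_s\big)=O\big(\delta^s+\delta^{S-s-\gamma}+\delta^{-\gamma}e_i\big).$$
The entries computed directly have error $O(r_S)$. By (3) and induction on $a$, all entries of class at most $a$, and hence all rows of group $a$, have error
$$O\big(\delta^{Q\beta_{m+1-a}-a\gamma}\big).$$
For large $m$ we have $Q/2>m\gamma$, so this exponent exceeds $RL\beta_{m+1-a}$. Also $\gamma+S>Q\beta_m\ge2R\gamma$. Thus (7) holds after Step 3.

After $j$ cycles the error is at most $\varepsilon^{R^j}$. The order is therefore at least $\rho=R^{1/W}$, where $W$ is the number of evaluations in a cycle. There are at most $S\omega+m$ visits, each costing at most $(m+1)^2$ evaluations, and everything else costs $O(m^5)$. Hence, with absolute constants,
$$W\le\tfrac12m^6(1+O(\kappa^2))=n\big(1+O(1/\log N)\big).$$
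Since $R\le N$, it follows that $\rho^n$ is at least an absolute multiple of $R$. Finally,
$$R\asymp\min\{km^2,\ k^2m^4/p\}\asymp\Gamma(N,p).\qquad∎$$

**Remark 1.** The guarantee of [6] for merely Lipschitz $J$ can be retained. Give the batches whose numbers are squares to a separate run of f.d.L.M., with zero damping and difference steps $\varepsilon^2/j$, $j=1,2,\dots$. Halt either run if it becomes undefined or asks for a point farther than $\varepsilon$ from $x_0$. Report the evaluated point with least $\phi$. Under (1), as under regularity, $\phi(x)-\phi(x^*)\asymp\|x-x^*\|^2$ near $x^*$. The combination thus converges locally under (1), by the error recursion in the proof of [6, Theorem 1], and keeps the above orders on regular problems.

## 4. Bounds for Arbitrary Methods

We now show that these rates cannot be improved by more than a constant factor in $\rho^n$. The notation of Methods I and II is no longer in force. As in [5, 8], we study perturbations which preserve the observed values. Keeping the solution away from the zeros of an auxiliary determinant is an idea used in [8]. The Gaussian model is standard in information-based complexity [17].

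Let $D$ be the open unit ball. For a power series $g=\sum_\alpha g_\alpha(x/4)^\alpha$, put
$$\|g\|^2=\sum|g_\alpha|^2,\qquad |g|=\sum|g_\alpha|2^{-|\alpha|}.$$
Let $\mathcal H$ be the Hilbert space of real series with $\|g\|<\infty$. Fix $\eta\in(0,\frac12)$ so small that $|g|<3\eta$ implies $\|\nabla g\|,\|\nabla^2g\|\le\frac12$ on the complex unit ball, also for complex coefficients.

Let $F_0$ be any problem which is analytic near a regular minimum with nonzero residual. Magnify a small neighborhood of the minimum by an affine map, and scale $F_0$. We may then assume that, on $D$,
$$\|F_0\|^2=b+\tfrac12\|x\|^2+g_0,\qquad b\ge2,\quad|g_0|<\eta .$$
For $|g|<\eta$ define, on $D$,
$$F_g=\big(1+g/\|F_0\|^2\big)^{1/2}F_0,\qquad\text{so that}\quad\phi=\|F_0\|^2+g.$$
The minimum $x^*$ is the fixed point of the contraction $-\nabla(g_0+g)$. It is regular, and $\|x^*\|\le\frac12$. It extends holomorphically to complex $g$ with $|g|<2\eta$, and its derivative in the direction $\dot g$ is $-H^{-1}\nabla\dot g(x^*)$.

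Let the $g_\alpha$ be independent standard normal variables. Then $\mathbb E|g|\le2^N$. For each $\eta'>0$ the event $|g|<\eta'$ has positive probability, as one sees by treating a finite part of the series and its tail separately. Put $\Omega=\{|g|<\eta\}$.

Fix a method of width $p$ which evaluates in $D$, and fix its inputs and seed. We even allow it to request, in place of $F_g(y_t)$, one first or second partial derivative of $\phi$ at $y_t$. The $t$-th answer is then equivalent to $\lambda_t(g)$, where $\lambda_t$ is a value or a partial derivative at $y_t$. Extend the rules in any Borel manner to all sequences of answers.

Let $K_t\subset\mathcal H$ be the common kernel of $\lambda_1,\dots,\lambda_t$, and $\Pi_t$ the orthogonal projection on it. By successive Gaussian conditioning, given the first $t$ answers we have $g=\bar g+\xi$, where $\bar g\in\mathcal H$ is known and $\xi$ is a centered Gaussian series with covariance $\Pi_t$.

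For $\pi\in\mathcal H$ put $A(x)\pi=\nabla\pi(x)$ and $\mathcal B\pi=\nabla^2\pi(x^*)$. Let $\Pi_t^0$ be the projection on $K_t^0=K_t\cap\ker A(x^*)$. Give $\mathrm{Sym}$ the Frobenius norm, and define
$$G_t(x)=A(x)\Pi_tA(x)^T,\qquad G_t=G_t(x^*),\qquad S_t=\mathcal B\,\Pi_t^0\mathcal B^T,\qquad e_t=\|y_t-x^*\|.$$
Thus $G_t$ and $S_t$ measure what remains unknown about the gradient and the Hessian. Constants $C$ and $O(\cdot)$ may depend on $N$ and $p$ and, in statements about a single $g$, on $g$. They never depend on $t$.

**Lemma 3.** Almost surely on $\Omega$, all $e_t$ are positive, and for $t\ge1$
$$\det G_t\,\det S_t\ge e^{-Ct}\prod_{j\le t}e_j^{24},\qquad\det G_t\ge\exp(-C\,25^t).\tag{9}$$

*Proof.* Let $\mathcal J=(A(x^*),\mathcal B)$. By the Schur complement formula, $\det G_t\det S_t=\det(\mathcal J\Pi_t\mathcal J^T)$.

Let $U\subset\mathcal H$ be spanned by the functionals $\lambda_j=\partial^\alpha|_{y_j}$, $j\le t$, together with all $\partial^{\alpha'}|_{y_j}$ with $\alpha'\le\alpha$. Each $j$ contributes at most four functionals. Let $Y$ be the range of $\mathcal J^T$, and write $[\,\cdot\,]_U$ for compression to $U$. The identity $\det(I-X^TX)=\det(I-XX^T)$ gives
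$$\det(\mathcal J\Pi_t\mathcal J^T)\ge\det(\mathcal J(I-\Pi_U)\mathcal J^T)=\det(\mathcal J\mathcal J^T)\,\det[I-\Pi_Y]_U .$$

For $\|l\|=\frac12$, let $\mathcal M$ be multiplication by $(l^T(x-x^*))^3$. This operator is bounded on $\mathcal H$, and its range lies in $\ker\mathcal J$. Hence $\mathcal M\mathcal M^T\preceq C(I-\Pi_Y)$. By Leibniz' rule, $\mathcal M^T$ maps $U$ into itself and is triangular there. Its diagonal entries are the numbers $(l^T(y_j-x^*))^3$, which have modulus at most one, and each $j$ occurs at most four times. Therefore
$$\det[I-\Pi_Y]_U\ge e^{-Ct}\det(\mathcal M^T|_U)^2\ge e^{-Ct}\prod_{j\le t}|l^T(y_j-x^*)|^{24}.$$
The average of $\log|l^Tv|$ over $l$ is $\log\|v\|-C$. A suitable $l$ therefore gives the first inequality.

Next, $\theta(x)=\lambda_{\min}G_t(x)$ is bounded and Lipschitz on $D$, uniformly in $t$. Write $y=y_{t+1}$. Suppose that $\theta(x^*)>0$ and $e_{t+1}\le\delta\,\theta(x^*)$, with $\delta$ small. Then $\theta(y)\ge\theta(x^*)/2$, and
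$$\|\nabla\phi(y)\|\le\tfrac32e_{t+1}\le3\delta\,\theta(y).$$
Given the first $t$ answers, $\partial_1\phi(y)$ is normal with variance at least $\theta(y)$. So this event has probability $O(\delta)$.

Letting $\delta\to0$ and using the first inequality, we find inductively that almost surely $G_t\succ0$ and $e_{t+1}>0$. Taking $\delta=t^{-2}$, the Borel-Cantelli lemma gives $e_{t+1}\ge t^{-2}\theta(x^*)$ for large $t$. Since $G_t$ and $S_t$ are bounded, the sums $L_t=\sum_{j\le t}\log(2/e_j)$ satisfy $L_{t+1}\le25L_t+O(t)$. Thus $L_t=O(25^t)$, which gives the second inequality. ∎

The next proof uses the Gaussian rotation of Maurey and Pisier [14].

**Lemma 4.** For each $t$, let $\Psi_t$ be a holomorphic map from the complex unit ball into a Hilbert space. Suppose that it is determined by the first $t$ answers and is bounded uniformly in $t$ and in the answers. Then almost surely on $\Omega$, for all large $t$ and all real unit vectors $w$,
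$$\|\Psi_t'(x^*)H^{-1}G_t^{1/2}w\|\le e^{15t}\|\Psi_t(x^*)\|+\exp(-26^t).$$

*Proof.* Condition on the first $t$ answers, and let $\xi'$ be an independent copy of $\xi$. Put
$$g^\vartheta=\bar g+\xi\cos\vartheta+\xi'\sin\vartheta,\qquad\psi(\vartheta)=\Psi_t(x^*(g^\vartheta)),\qquad\nu=30^t.$$
Call a real $\vartheta$ *bad* if $|g^\vartheta|<\eta$ and
$$\|\psi'(\vartheta)\|>\nu^4\|\psi(\vartheta)\|+t^{-2}\exp(-26^t).$$
The joint law of $g^\vartheta$ and its $\vartheta$-derivative does not depend on $\vartheta$. Hence the probability that $0$ is bad equals the expected measure of the bad part of $[0,1]$.

Except with probability $O(t^{-2})$, we have $|\xi|+|\xi'|\le t^2$. In that case cut $[0,1]$ into $O(t^2)$ equal intervals whose length $l$ is a small multiple of $t^{-2}$. If an interval contains a bad point, then $\psi$ is holomorphic and bounded on the disc of radius $4l$ about that point. Its Taylor polynomial $Z$ of degree $\nu$ satisfies $\|\psi-Z\|+\|\psi'-Z'\|\le Ct^22^{-\nu}$ on the interval.

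In an orthonormal basis of the span of its coefficients, $Z$ has at most $\nu+1$ coordinates, with at most $\nu(\nu+1)$ zeros in all. At distance at least $\nu^{-3}$ from these zeros, $\|Z'\|\le\nu^4\|Z\|$. For large $t$ such points are not bad. The bad set thus has measure $O(t^2/\nu)$, and $0$ is bad with probability $O(t^{-2})$.

Given $g\in\Omega$, the vector $\psi'(0)$ is distributed as $\mathcal L\zeta$, where $\mathcal L=\Psi_t'(x^*)H^{-1}G_t^{1/2}$ acts on $\mathbb R^N$ and $\zeta$ is standard normal. So $\|\mathcal L\|\le t^2\|\psi'(0)\|$ except with probability at most $t^{-2}$. Since $t^2\nu^4\le e^{15t}$, the Borel-Cantelli lemma completes the proof. ∎

Put
$$P_t=H^{1/2}G_t^{-1}H^{1/2},\qquad\mu_t=\frac1{2N}\log\det P_t .$$
Define $\Sigma_t$ as $S_t$ was defined, but with $\mathcal B\pi$ replaced by $H^{-1/2}\nabla^2\pi(x^*)H^{-1/2}$.

**Lemma 5.** Almost surely on $\Omega$ we have $\mu_t=O(25^t)$, and there are vectors $z_t$ such that, for $t\ge1$:

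i) $P_t=P_{t-1}+z_tz_t^T$, and $\Sigma_{t-1}-\Sigma_t$ is positive semidefinite of rank at most one;

ii) $\|P_s^{-1/2}Ez_t\|\le e^{Ct}\|\Sigma_{t-1}^{-1/2}E\|$ for all $E\in\mathrm{Sym}$ and all $s\ge p\lfloor(t-1)/p\rfloor$;

iii) $\frac12\log\det\Sigma_t^{-1}\le12\sum_{j<t}\mu_j+Ct^2$;

iv) $\log(1/\|x_t-x^*\|)\le\mu_t+Ct$.

*Proof.* The bound on $\mu_t$ follows from (9). Apply Lemma 4 to $\Psi_t(x)=x-y_{t+1}$. By (9) the additive term is negligible, so
$$\log(1/e_{t+1})\le\tfrac12\log\lambda_{\min}P_t+O(t)\le\mu_t+O(t).$$
With (9) this gives (iii). The same argument gives (iv), since $x_t$ may first be projected on the closed unit ball. The assertion about $\Sigma_t$ holds because $K_t^0$ has codimension at most one in $K_{t-1}^0$.

If $K_t=K_{t-1}$, take $z_t=0$. Otherwise let $\lambda$ be a unit vector in $K_{t-1}$ orthogonal to $K_t$, and put
$$\Delta(x)=\det G_{t-1}(x),\qquad u(x)=G_{t-1}(x)^{-1}A(x)\lambda,$$
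$$\Phi(x)=\Delta(x)\big(\lambda-\Pi_{t-1}A(x)^Tu(x)\big).$$
By Cramer's rule, $\Delta$ and $\Phi$ extend to uniformly bounded holomorphic maps on the complex unit ball.

At $x^*$, the vector $\Phi/\Delta$ is $\Pi_{t-1}^0\lambda$. Its norm $\chi$ satisfies $\chi^2=1-u^TG_{t-1}u$. Moreover $G_t=G_{t-1}-G_{t-1}uu^TG_{t-1}$. Hence
$$\det G_t=\chi^2\Delta,\qquad G_t^{-1}=G_{t-1}^{-1}+uu^T/\chi^2 .$$
This gives (i) with $z_t=H^{1/2}u/\chi$.

It suffices to prove (ii) for $s=p\lfloor(t-1)/p\rfloor$. Both $\Delta$ and $\Phi$ are determined by the first $s$ answers. For fixed $\pi\in K_{t-1}^0$,
$$\langle\Phi(x),\pi\rangle=\Delta(x)\big(\langle\lambda,\pi\rangle-u(x)^T\nabla\pi(x)\big).$$
Differentiate at $x^*$ along $\dot x=H^{-1}G_s^{1/2}w$, where $\|w\|=1$. Since $\nabla\pi(x^*)=0$ and $|\langle\lambda,\pi\rangle|\le\chi\|\pi\|$,
$$\Delta\,|u^T\nabla^2\pi(x^*)\dot x|\le(\|\dot\Phi\|+\chi|\dot\Delta|)\,\|\pi\|.$$
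Apply Lemma 4 at time $s$ to $\Phi$ and $\Delta$, separately for each of the $p$ positions in a batch. The additive terms are negligible by (9), because $\chi\Delta\ge\det G_t$. For large $t$ the right side is therefore at most $3e^{15s}\chi\Delta\|\pi\|$.

Divide by $\chi\Delta$ and maximize over $w$. With $E=H^{-1/2}\nabla^2\pi(x^*)H^{-1/2}$, this gives
$$\|P_s^{-1/2}Ez_t\|\le3e^{15s}\|\pi\|.$$
For given $E$, the least possible $\|\pi\|$ is $\|\Sigma_{t-1}^{-1/2}E\|$. This proves (ii). Throughout, finitely many $t$ are absorbed in $C$. ∎

The following lemma is the source of the square root in $\Gamma$.

**Lemma 6.** There is an absolute constant $C_0$ such that, for $N\ge2$ and $1\le p\le n$, the conclusions of Lemma 5 imply $\mu_t\le C\,(C_0\Gamma(N,p))^{t/n}$.

*Proof.* Suppose that $\sigma\ge400/n$ and that $\mu_te^{-\sigma t}$ is unbounded above. It suffices to bound $e^{\sigma n}$ by an absolute multiple of $\Gamma$.

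Since $\mu_t=O(25^t)$, we have $\sigma<4$. Choose $d$, a power of 4, with $50\le\sigma d<200$. Then $2d\le n$. Let $T\to\infty$ through times at which $\mu_Te^{-\sigma T}$ exceeds 1 and all its earlier values. By (iii), for $t\le T$,
$$\mu_t\le e^{-\sigma(T-t)}\mu_T,\qquad\tfrac12\log\det\Sigma_t^{-1}\le\big(12\sigma^{-1}e^{-\sigma(T-t)}+o(1)\big)\mu_T .\tag{10}$$

*(a) The spread of the eigenvalues.* Let $e^{2\alpha_i(t)}$ be the eigenvalues of $P_t$, with orthonormal eigenvectors $v_i(t)$. The mean of the $\alpha_i(t)$ is $\mu_t$. In the Frobenius norm,
$$\|P_s^{-1/2}EP_{s'}^{1/2}\|^2=\|P_s^{-1/2}EP_0^{1/2}\|^2+\sum_{j\le s'}\|P_s^{-1/2}Ez_j\|^2 .\tag{11}$$
Take $s=s'=t$ and use (ii) and the symmetry of $E$. The ellipsoid $\|\Sigma_t^{-1/2}E\|\le1$ then lies in the box $|v_i^TEv_j|\le e^{O(t)-|\alpha_i-\alpha_j|}$. Comparison of volumes gives
$$\sum_{i<j}|\alpha_i(t)-\alpha_j(t)|\le\tfrac12\log\det\Sigma_t^{-1}+O(t).\tag{12}$$

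*(b) A space of poorly known Hessians.* Put
$$t_0=T-n+2d,\qquad\beta=\frac{13\,e^{-\sigma(n-2d)}}{\sigma d}\le e^{400-\sigma n}.$$
The eigenvalues of $\Sigma_{t_0}^{-1/2}$ are bounded below by a positive constant. By (10), fewer than $d$ of them exceed $e^{\beta\mu_T}$ when $T$ is large. Also $\Sigma_T^{-1}-\Sigma_{t_0}^{-1}$ has rank at most $n-2d$. Hence there is a subspace $\mathcal E\subset\mathrm{Sym}$ of dimension $d$ on which $\|\Sigma_T^{-1/2}E\|\le e^{\beta\mu_T}\|E\|$.

Let $I=(s,s']\subset(T-d,T]$ be an interval of integers. Call a subspace of $\mathcal E$ *slow on* $I$ if its members satisfy
$$\|P_s^{-1/2}Ez_t\|\le e^{CT+\beta\mu_T}\|E\|\qquad(t\le s').\tag{13}$$
By (ii), this inequality always holds for $t\le s$. Also by (ii), $\mathcal E$ itself is slow on any interval within one batch. For a general $I$, put
$$\mathcal E_I=\{E\in\mathcal E:\ z_j^TP_{t-1}^{-1}Ez_t=0\ \text{ for } s<j<t\le s'\}.$$
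This space has codimension at most $\binom{|I|}2$ in $\mathcal E$, and it shrinks as $I$ grows. It is slow on $I$. Indeed, for $E\in\mathcal E_I$ and $t\in I$, the vector $\zeta=P_{t-1}^{-1}Ez_t$ satisfies $Ez_t=P_{t-1}\zeta=P_s\zeta$. Therefore
$$\|P_s^{-1/2}Ez_t\|=\|P_s^{1/2}\zeta\|\le\|P_{t-1}^{1/2}\zeta\|=\|P_{t-1}^{-1/2}Ez_t\|,$$
and (ii) applies.

*(c) Passage to a limit.* Identify times in $[T-d,T]$ by their distance from $T$. Pass to a subsequence along which $T\bmod p$ is constant and the vectors $v_i(s)$, the spaces $\mathcal E$ and $\mathcal E_I$, and the ratios $\alpha_i(s)/\mu_T$ all converge. We keep the names of the vectors and spaces for their limits, and call a limit of slow spaces slow. The ratios tend to numbers $a_i(s)\in[0,N]$, with mean $\bar a(s)$. By (10) and (12),
$$\bar a(T)=1,\qquad\bar a(T-d)\le e^{-50},\qquad\sum_{i<j}|a_i(s)-a_j(s)|\le12/\sigma .$$
For $a\ge0$ define
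$$\mathcal F_s(a)=\{E\in\mathrm{Sym}:\ Ev_i(s)=0\text{ whenever }a_i(s)>a\}.$$
If $\mathcal X$ is slow on $(s,s']$, then
$$\mathcal X\cap\mathcal F_s(a)\subset\mathcal F_{s'}(a+\beta).\tag{14}$$
To see this, let $E$ belong to the left side and let $a_j(s')>a+\beta$. If $a_i(s)\le a$, then (11) and (13) give $v_i(s)^TEv_j(s')=0$ in the limit. If $a_i(s)>a$, the same holds because $E$ is symmetric and $Ev_i(s)=0$. Thus $Ev_j(s')=0$.

*(d) A potential.* For a subspace $\mathcal X\subset\mathcal E$ and $I=(s,s']$, put
$$V_s(\mathcal X)=\int_0^\infty\big[\dim\mathcal X-\dim(\mathcal X\cap\mathcal F_s(a))\big]\,da,\qquad V_I=V_{s'}-V_s .$$
For $\mathcal Y\subset\mathcal X$, the difference $V_s(\mathcal X)-V_s(\mathcal Y)$ is the integral of the codimension of the image of $\mathcal X\cap\mathcal F_s(a)$ in $\mathcal X/\mathcal Y$. So if $\mathcal X$ is slow on $I$, (14) gives
$$V_I(\mathcal X)-V_I(\mathcal Y)\le\beta\dim(\mathcal X/\mathcal Y).\tag{15}$$

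Put $w(I)=V_I(\mathcal E)-V_I(\mathcal E_I)$, which vanishes when $|I|=1$. If $I$ has halves $I'$ and $I''$, apply (15) to $\mathcal E_I\subset\mathcal E_{I'}$ on $I'$ and to $\mathcal E_I\subset\mathcal E_{I''}$ on $I''$. This gives
$$w(I)\le w(I')+w(I'')+\beta|I|^2 .$$
Hence $w(I)\le2\beta|I|^2$ whenever $|I|$ is a power of 2. Since $V_I(\mathcal E_I)\le\beta d$ by (15), we get $V_I(\mathcal E)\le3\beta d$ when $|I|=\sqrt d$. For an interval within one batch, (15) gives $V_I(\mathcal E)\le\beta d$. Cutting $(T-d,T]$ in either way, we obtain
$$V_T(\mathcal E)-V_{T-d}(\mathcal E)\le\beta d\,\min\{3\sqrt d,\ 2+d/p\}.\tag{16}$$

On the other hand, suppose that exactly $r$ of the $a_i(s)$ exceed $a$. Then $\mathcal F_s(a)$ has codimension at most $Nr$ and dimension at most $N(N-r)$. Use the first bound for $a>\bar a(s)$ and the second for $a<\bar a(s)$. Integration gives
$$|V_s(\mathcal E)-d\,\bar a(s)|\le\frac N2\sum_i|a_i(s)-\bar a(s)|\le\sum_{i<j}|a_i(s)-a_j(s)|\le\frac{12}\sigma .$$
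The left side of (16) is therefore at least $d(1-e^{-50})-24/\sigma\ge d/2$.

With $x=\sigma n$, we have proved that
$$e^x\le C_1\min\{N/\sqrt x,\ 1+n/(px)\}$$
for an absolute constant $C_1$. If $x\ge\frac12\log N$, the first bound shows that $e^x$ is at most an absolute multiple of $N/\sqrt{\log N}$. Otherwise $e^x\le\sqrt N$, and the same is true. Comparing $x$ with $\frac12\log(2n/p)$ in the second bound gives the other term of $\Gamma$ in the same way. ∎

**Theorem 3.** Let $N\ge2$ and $1\le p\le n$. Let $F_g$ be the random perturbation, defined above on $D$, of any analytic problem with a regular minimum and nonzero residual. Consider any method of width $p$ which evaluates in $D$. It may be randomized, and it may request single first or second partial derivatives of $\phi$ in place of values of $F_g$. Then, almost surely on $\Omega$,
$$\limsup_{t\to\infty}\big(\log^+(1/\|x_t-x^*\|)\big)^{n/t}\le C_0\,\Gamma(N,p).$$

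*Proof.* For each seed, combine Lemma 5 (iv) with Lemma 6. Then integrate over the seed. ∎

We arrive at the main result.

**Theorem 4.** There are absolute constants $c_0,C_0>0$ such that, for $N\ge2$ and $1\le p\le n$,
$$c_0\,\Gamma(N,p)\le\rho(N,p)^n\le C_0\,\Gamma(N,p).$$
The upper bound remains true if methods are required to converge only on analytic problems with $M=N+1$ which satisfy (1).

*Proof.* For $p\ge N$, the lower bound follows from (5). For $p\le N$ and $N\ge N_0$, it is Theorem 2. Finitely many pairs $(N,p)$ remain, and for them $\rho(N,p)>1$ by Theorem 1.

For the upper bound take $F_0(x)=(x/\sqrt2,\sqrt2)$. Then $F_g$ satisfies (1) when $|g|$ is small, and this event has positive probability. Apply Theorem 3 to the countably many rational inputs $(x_0,\varepsilon)$. By Fubini's theorem there is one such $g$ for which the bound holds almost surely for all these inputs. They include arbitrarily small $\varepsilon$ and, for each $\varepsilon$, points $x_0$ arbitrarily near $x^*$. ∎

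**Corollary 1.** As $N\to\infty$,
$$\log\rho(N,1)=\frac{2\log N-\log\log N+O(1)}{N^2},$$
$$\log\rho(N,N+1)=\frac{2\log N-2\log\log N+O(1)}{N^2}.$$
For fixed $1\le\theta<2$, we have $\log\rho(N,\lfloor N^\theta\rfloor)\sim2(2-\theta)N^{-2}\log N$.

*Proof.* Take logarithms in Theorem 4. ∎

## 5. Numerical Comparison

We compare guaranteed orders per evaluation for $p=1$. No computer experiments were made.

A difference Newton step uses $q=n+N+1$ values and has order 2. Each further step with the same Hessian uses $N+1$ values and raises the order of the cycle by one [3, 16]. Reuse therefore gives the order $\max_{j\ge0}(j+2)^{1/(q+j(N+1))}$.

Table A. *Order per evaluation*

| $N$ | Difference Newton | Best Hessian reuse | Method I |
|---|---|---|---|
| 1 | 1.260 | 1.260 | 1.325 |
| 2 | 1.122 | 1.130 | 1.174 |
| 3 | 1.072 | 1.082 | 1.112 |
| 4 | 1.047 | 1.057 | 1.079 |
| 10 | 1.011 | 1.016 | 1.023 |

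The entry 1.325 is the classical order of successive parabolic interpolation [4, 10].

**Remark 2.** Method I has a higher order than Hessian reuse for every $N$. Put $a=\tau^{N+1}$ and $b=\tau^q$. By (2), $1/a+1/b=1$, and $b>a$ gives $b>2$. Hence
$$a^jb\ge b+j(a-1)b=b+ja>j+2 .$$
By (5), the factor gained in $n$ evaluations is of order $N/\log N$ for Method I. The same holds for reuse, as the choice $j\approx N/\log N$ shows. Method II exceeds this by a factor of order $\sqrt{\log N}$. In terms of $\log\rho$, this gain lies in the second term of Corollary 1.

## Conclusions

At a regular minimum, superlinear convergence needs neither derivatives nor a small residual. When values are taken $N+1$ at a time, as in f.d.L.M., Method I attains the best value of $\rho^n$ within an absolute constant. For serial evaluation and large $N$, Method II does so. Our constants are far apart and $N_0$ is enormous, so Method II is of theoretical interest only. We have not determined the exact value of $\rho(N,p)$.

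## References

1. Behling, R., Gonçalves, D. S., Santos, S. A.: Local convergence analysis of the Levenberg-Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition. J. Optim. Theory Appl. **183**, 1099–1122 (2019).
2. Bergou, E., Diouane, Y., Kungurtsev, V.: Convergence and complexity analysis of a Levenberg-Marquardt algorithm for inverse problems. arXiv:2004.03005 (2020).
3. Brent, R. P.: Some efficient algorithms for solving systems of nonlinear equations. SIAM J. Numer. Anal. **10**, 327–344 (1973).
4. Brent, R. P.: Algorithms for minimization without derivatives. Englewood Cliffs: Prentice-Hall 1973.
5. Brent, R. P., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. **20**, 327–341 (1973).
6. Brown, K. M., Dennis, J. E., Jr.: Derivative free analogues of the Levenberg-Marquardt and Gauss algorithms for nonlinear least squares approximation. Numer. Math. **18**, 289–297 (1972).
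7. Chazan, D., Miranker, W.: Chaotic relaxation. Linear Algebra Appl. **2**, 199–222 (1969).
8. Colbrook, M. J.: Adversarial Wronskians: a proof of the Kung-Traub conjecture. arXiv:2610.40660 (2026).
9. Doikov, N., Grapiglia, G. N.: First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412 (2023).
10. Jarratt, P.: An iterative method for locating turning points. The Computer Journal **10**, 82–84 (1967).
11. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026).
12. Mifflin, R.: A superlinearly convergent algorithm for minimization without evaluating derivatives. Math. Programming **9**, 100–117 (1975).
13. Ortega, J. M., Rheinboldt, W. C.: Iterative solution of nonlinear equations in several variables. New York: Academic Press 1970.
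14. Pisier, G.: Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. **1206**, 167–241 (1986).
15. Powell, M. J. D.: UOBYQA: unconstrained optimization by quadratic approximation. Math. Programming **92**, 555–582 (2002).
16. Shamanskii, V. E.: A modification of Newton's method. Ukrain. Mat. Zh. **19**, 133–138 (1967).
17. Traub, J. F., Wasilkowski, G. W., Woźniakowski, H.: Information-based complexity. New York: Academic Press 1988.
18. Winfield, D.: Function minimization by interpolation in a data table. J. Inst. Math. Appl. **12**, 339–347 (1973).
19. Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg-Marquardt method. Computing Suppl. **15**, 239–249 (2001).
20. Zhang, H., Conn, A. R.: On the local convergence of a derivative-free algorithm for least-squares minimization. Comput. Optim. Appl. **51**, 481–507 (2012).
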